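# Unconditionally stable topologies of distributed cooperative droop controlled DC microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the topologies of resistive DC microgrids on which distributed cooperative droop control is stable for arbitrary values of the network and controller data. The conductances, loads, ratings, symmetric communication weights, relative integral gains, and droop resistances at a prescribed set of nodes are all free. Form the union of the electrical and communication graphs, and attach a pendant edge to each node with droop. The closed loop is semistable at sufficiently low gain for all data if and only if this graph has neither a $C_4$ nor a $K_{1,4}$ minor. The proof locates the slow modes. On a tree with $\ell$ leaves, pendant edges included, they avoid the sector $|\arg s|<\pi/(\ell-1)$, whatever the number of nodes. This angle is optimal for every droop-free tree of maximum degree at most four with no two adjacent branch nodes.

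## I. Introduction

A DC microgrid under distributed control has two networks. Power flows through the first, and the generators compare their per-unit currents through the second. Each generator integrates its disagreement with its neighbors and corrects its voltage reference. At equilibrium the load is shared in proportion to the ratings, but the equilibrium need not be stable.

Xiang, Wang, Li and Wei [1] reduced this stability problem to the semistability of a second-order matrix system. Their sufficient conditions require certain matrix products to have positive semidefinite symmetric parts, and they observed that heterogeneity between nodes is the obstacle. Tucci et al. [2] studied a model without droop and with a common integral gain. They proved stability under equal ratings or a commutation condition, and gave a numerical counterexample otherwise. Trip et al. [3] obtained stability on arbitrary connected graphs by weighting the control action with the ratings. For a related dispatch controller at a fixed operating point, Chen et al. [4] connected stability for all link weights with the signs of principal minors. In all these results, the stability conditions involve the numerical data.

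The closest structural results are those of Banaji and Rutherford [5] on products of matrices with a common sign pattern. Suppose that the two networks are the same tree, with no shunts and no droop. Their Theorems 2 and 3 then imply that the matrix governing the slow modes has nonnegative principal minors, and that its spectrum is always real exactly when the tree is a path. Nonnegative minors exclude only a sector of half-angle $\pi/n$ for $n$ nodes [6]. This does not decide stability on a branched network.

This paper asks **which topologies make the controller of [1] stable whatever the data**. Theorem 2 gives the complete list for low gain, allowing different electrical and communication graphs, shunt loads, and droop at any prescribed set of nodes. Without droop, a feeder of any length may fork once, into three arms, but a fourth arm or a ring of four nodes can be destabilized. The stable cases follow from Theorem 1, which replaces the angle $\pi/n$ by one that depends only on the branching.

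Several tools have precedents. The characteristic polynomial is written as a sum over perfect matchings in the product of a tree with $C_4$, a graph known to be Pfaffian [7]. Its zeros are located by an induction in the style of Heilmann and Lieb [8] and Barvinok [9]. Zero-free sectors were related to edges of Newton polytopes in [10]. Degenerating a matrix product to a single cycle is a device used in [5].

Section II presents the model. Section III locates the modes, and Section IV classifies the topologies. Two examples are given in Section V, and Section VI concludes.

## II. Distributed cooperative droop control

### A. Dynamic model

Let the electrical graph $G$ and the communication graph $H$ be connected simple graphs on $\mathcal N=\{1,\dots,n\}$, $n\ge2$. Let $\mathcal N_d\subseteq\mathcal N$ be the set of nodes with droop. *Admissible data* consist of:

- $Y=Y_c+Y_s$, where $Y_c$ is a Laplacian of $G$ with positive conductances and $Y_s\ge0$ is diagonal;
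- a Laplacian $L$ of $H$ with positive weights;
- positive ratings $\Upsilon=\operatorname{diag}(I_k^{max})$ and integral gains $\Psi=\operatorname{diag}(\beta_k)$;
- droop resistances $R=\operatorname{diag}(R_k)\ge0$, with $R_k=0$ for $k\notin\mathcal N_d$.

Let $E$ be the identity. Let the diagonal matrices $D>0$ and $\Phi\ge0$ contain the filter time constants and the proportional gains. The closed loop of [1], for the measured currents $I^m$ and voltage references $U^d$, is

$$
D\dot I^m=-(E+YR)I^m+YU^d,\qquad \dot U^d=-\Phi L\Upsilon^{-1}\dot I^m-\Psi L\Upsilon^{-1}I^m. \tag{1}
$$

It is *semistable* if every trajectory converges. Up to a constant factor, its characteristic polynomial is

$$
p(s)=\det\big(s^2D+s(E+YR)+Y(s\Phi+\Psi)L\Upsilon^{-1}\big). \tag{2}
$$

### B. Stability at low gain

Put

$$
Y_R=(E+YR)^{-1}Y,\qquad X=\Psi L\Upsilon^{-1}Y_R .
$$

Here $Y_R$ is the conductance matrix seen by the generators through their droop resistances. Being a Kron reduction, it is a connected Laplacian plus a nonnegative diagonal matrix [11].

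**Lemma 1.** *Zero is an algebraically simple eigenvalue of $X$. Moreover:*

1. *Replace $(\Phi,\Psi)$ by $\epsilon(\Phi,\Psi)$ in (1). If all nonzero eigenvalues of $X$ have positive real parts, then (1) is semistable for all small $\epsilon>0$. If one has negative real part, then (1) is unstable for all small $\epsilon>0$.*
2. *If $R=0$, $D=\tau E$ and $\Phi=\bar r\Psi$ with $\bar r\ge\tau$, the semistability conclusion holds for every $\epsilon>0$.*

*Proof.* $X$ is singular because $L$ is. By the matrix-tree theorem, $\operatorname{adj}L$ and $\operatorname{adj}Y_R$ are entrywise positive. Hence the coefficient $\operatorname{tr}\operatorname{adj}X$ of $s$ in $\det(sE+X)$ is positive.

As $\epsilon\to0$,

$$
p(s)\to s^n\det(sD+E+YR),\qquad \epsilon^{-n}p(\epsilon s)\to\det(E+YR)\det(sE+X).
$$

The polynomial $\det(sD+E+YR)$ is Hurwitz, by Gershgorin's theorem for the columns of $(E+YR)D^{-1}$. So $n$ roots of $p$ stay in the open left half-plane. One further root is exactly zero. The rest are $-\epsilon(\mu+o(1))$, where $\mu$ runs over the nonzero eigenvalues of $X$. This proves part 1.

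In part 2, $p(s)=\prod_\mu\big(s(1+\tau s)+\epsilon\mu(1+\bar rs)\big)$ over all eigenvalues $\mu$. A root with $\operatorname{Re}s\ge0$ gives

$$
-\epsilon\mu=\frac{\tau}{\bar r}s+\Big(1-\frac{\tau}{\bar r}\Big)\frac{s}{1+\bar rs},
$$

whose real part is nonnegative. Thus $\mu=0$ and $s=0$, and this root is simple. ∎

Call $(G,H,\mathcal N_d)$ *unconditionally stable* if all nonzero eigenvalues of $X$ have positive real parts for all admissible data. Call it *destabilizable* if some admissible data give an eigenvalue with negative real part.

Write $J=G\cup H$. The *augmented graph* $\mathcal G$ is $J$ with a pendant edge attached at each node of $\mathcal N_d$.

## III. Location of the modes

Throughout this section, $J$ has no cycle of length four or more, so its blocks are bridges and triangles. Each of $G$ and $H$ contains every bridge and at least two edges of every triangle.

### A. Perfect matching representation

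Replace each triangle of $\mathcal G$ by a three-armed star, obtaining a tree $T$. Generator $k$ sits at the new pendant vertex if $k\in\mathcal N_d$, and at vertex $k$ otherwise. The shunts stay at their original nodes. Give each edge $f$ of $T$ an electrical resistance $r_f$ and a communication resistance $\rho_f$:

- A bridge of $J$ gets the reciprocals of its conductance and its weight.
- The pendant edge at $k$ gets $r_f=R_k$ and $\rho_f=0$.
- For a triangle with conductances $g_{12},g_{13},g_{23}\ge0$, the arm at corner 1 gets $r_f=g_{23}/(g_{12}g_{13}+g_{12}g_{23}+g_{13}g_{23})$. The other arms, and the $\rho_f$, are defined likewise.

By the star–triangle transformation, these two networks have conductance matrices $Y_R$ and $L$ at the generators.

Let $S$ be $T$ with a midpoint inserted in each edge, and let $B$ be an oriented vertex–edge incidence matrix of $T$. Define

$$
A=\begin{bmatrix}0&B\\-B^T&0\end{bmatrix},\qquad
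K(s)=\begin{bmatrix}A+\operatorname{diag}(Y_s,r)&-\operatorname{diag}(\Upsilon,0)\\ s\operatorname{diag}(\Psi^{-1},0)&A+\operatorname{diag}(0,\rho)\end{bmatrix},
$$

where $Y_s,\Upsilon,\Psi^{-1}$ are padded with zeros. The indices of $K$ are pairs $(z,i)$, with $z$ a vertex of $S$ and $i\in\{1,2\}$ a *layer*.

**Lemma 2.** *$\det K(s)$ is a nonzero constant times $\det(sE+X)$. Every term of its Leibniz expansion is a nonnegative multiple of a power of $s$.*

*Proof.* Each diagonal block of $K$ expresses Kirchhoff's current law and Ohm's law. Suppose that the generator voltages and the injections at all other vertices vanish. Then no power is dissipated, so all voltages vanish. Current can then flow only along a zero-resistance path between two generators, and there is no such path. Hence the principal submatrix on the non-generator indices is invertible. Its Schur complement has determinant

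$$
\det\begin{bmatrix}Y_R&-\Upsilon\\ s\Psi^{-1}&L\end{bmatrix}=\det(\Upsilon\Psi^{-1})\det(sE+X). \tag{3}
$$

Consider a permutation with a nonzero term. A fixed point contributes a positive factor, as does a transposition within one layer. Since $S$ is a tree, every other cycle is a *ladder*: it follows a path of $S$ between two generators in one layer and returns in the other. The ladder is *trivial* if the two generators coincide.

The path has even length, and each of its edges contributes $A_{xy}A_{yx}=-1$. The two changes of layer contribute $-sI_j^{max}/\beta_k$ for some $j,k$, and the sign of the cycle is $-1$. So each ladder contributes a positive multiple of $s$. ∎

Let $\Gamma$ be the bipartite graph of the nonzero entries of $K$, weighted by their unsigned values. By Lemma 2, $\det K(s)$ equals the weighted sum $Z(s)$ over the perfect matchings of $\Gamma$. The degree $d(M)$ of a matching $M$ is its exponent of $s$, which is its number of ladders.

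Arrange the four vertices of $\Gamma$ above each $z\in S$ on *sheets* numbered modulo 4:

| sheet | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $z$ a vertex of $T$ | column $(z,1)$ | row $(z,1)$ | column $(z,2)$ | row $(z,2)$ |
| $z$ a midpoint | row $(z,1)$ | column $(z,1)$ | row $(z,2)$ | column $(z,2)$ |

The entries of $A$ make each sheet a copy of $S$. Every other entry is a *rung* joining consecutive sheets above one $z$. Thus $\Gamma$ is a subgraph of the Cartesian product $S\,\square\,C_4$.

The *winding number* of an oriented cycle is a quarter of the sum of its rung steps, with $j\to j+1$ counted as $+1$ and the reverse as $-1$. Suppose that perfect matchings $M,M'$ differ by one cycle. Orient its $M$-edges from rows to columns. The edges carrying $s$ are exactly the rungs between sheets 3 and 0, and their rows lie on sheet 3. Therefore

$$
d(M)-d(M')=\text{the winding number of that cycle}. \tag{4}
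$$

**Lemma 3.** *A simple cycle in $S\,\square\,C_4$ projects to a subtree of maximum degree at most four. If this subtree has $\ell\ge2$ leaves, the winding number $w$ satisfies $|w|\le\ell-1$. If it is a single vertex, $|w|=1$.*

*Proof.* Each edge $f$ of the projection is crossed $2m_f$ times, with $m_f\in\{1,2\}$. Above a vertex $z$, the number of rungs used plus $\sum_{f\ni z}m_f$ equals the number of sheets visited, which is at most four. This gives the degree bound.

Cut the cycle at every edge with $m_f=1$. Close each side by a *jump* from the sheet on which the cycle leaves to the sheet on which it returns, counted as $+1$, $+2$ or $+3$. The two jumps at a cut sum to 4. Hence the winding numbers $w_i$ of the resulting pieces satisfy

$$
w-1=\sum_i(w_i-1).
$$

Each piece lies above a single vertex, or above a path of edges with $m_f=2$. In the second case it runs without interruption along all four sheets of the path, and each sheet can be contracted to a point. So a piece with $k_i$ jumps is a closed walk that visits each element of $\mathbb Z_4$ at most once. It has at most $4-k_i$ other steps, each $\pm1$, whence $4w_i\le2k_i+4$.

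If $k_i=2$, then $w_i=2$ would require the steps $3,3,1,1$ in some order. A step 3 would be adjacent to a step 1, and the walk would repeat an element after two steps. So in every case $w_i-1\le\max(k_i-2,0)$.

The $k_i$ are the degrees of a tree obtained from the projection by contractions. Hence $\sum_i\max(k_i-2,0)\le\ell-2$ when $\ell\ge2$. Reversing the orientation bounds $-w$. A cycle above a single vertex is $C_4$ itself. ∎

### B. Sector bound

Let $\ell(T)$ be the largest number of leaves of a subtree of $T$ with maximum degree at most four. In particular, $\ell(T)$ is at most the number of leaves of $T$.

**Theorem 1.** *Suppose that $G\cup H$ has no cycle of length four or more. For all admissible data, every nonzero eigenvalue $\mu$ of $X$ satisfies*

$$
|\arg\mu|\le\pi-\frac{\pi}{\ell(T)-1}. \tag{5}
$$

*The inequality is strict if $T$ has exactly three leaves. The bound is best possible if $G=H=T$, $\mathcal N_d=\emptyset$, and no two vertices of degree at least three are adjacent.*

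*Proof.* By (4) and Lemma 3, perfect matchings that differ by one cycle have degrees differing by at most $\ell(T)-1$. Lemma 6 in the Appendix shows that $Z(s)\ne0$ for $s\neq0$ with $|\arg s|<\pi/(\ell(T)-1)$. Taking $s=-\mu$ gives (5).

*Strictness.* Let $T$ have three leaves and branch vertex $h$. Write $Z=\sum_\kappa Z_\kappa$, grouping the perfect matchings by the set $\kappa$ of their edges that meet the four vertices above $h$. Each $Z_\kappa$ is a monomial times the matching sum of a graph lying above three disjoint paths. So Lemma 6 applies with $\nu=1$. It shows that $Z_\kappa$ has no zeros in the upper half-plane, and that there

$$
\operatorname{Arg}Z_\kappa-\operatorname{Arg}Z_{\kappa'}\le\big(d(M)-d(M')\big)\arg s
$$

for some perfect matchings $M,M'$ of $\Gamma$ whose cycles of difference all pass above $h$.

Such a cycle uses at least two vertices above $h$. If it uses exactly two, its projection is a path. So there is either at most one cycle, with $|w|\le2$, or there are two, each with $|w|\le1$. Therefore

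$$
2\arg s-\operatorname{Arg}Z_\kappa+\operatorname{Arg}Z_{\kappa'}\ge0\qquad(\operatorname{Im}s>0). \tag{6}
$$

Suppose that $Z(\mathrm i\omega)=0$ with $\omega>0$. By (6), the arguments of the nonzero numbers $Z_\kappa(\mathrm i\omega)$ lie in an interval of length $\pi$. Their sum vanishes, so all of them lie at the two endpoints, and both endpoints occur. For $\kappa$ at the upper endpoint and $\kappa'$ at the lower one, the harmonic function in (6) vanishes at $\mathrm i\omega$. It then vanishes identically, and $Z_\kappa$ is a constant times $s^2Z_{\kappa'}$. Consequently, the degrees of all the $Z_\kappa$ have the same parity.

Some $Z_\kappa$ has degree $n$, so it suffices to find one of degree $n-1$. Choose an edge $jk$ of $G\cap H$ such that the path in $S$ between generators $j$ and $k$ contains $h$. If $h$ is the center of a star, take a common edge of its triangle. Otherwise $J$ is a tree, and any edge of $J$ at $h$ will do.

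Take the ladder on this path and trivial ladders at the other generators. In both layers, transpose each remaining node of $\mathcal N_d$ with the midpoint of its pendant edge. Fix the remaining midpoints, whose resistances are all positive. This permutation has degree $n-1$. In every permutation with the same $\kappa$, the index $(h,1)$ lies on a cycle of length greater than two, hence on a nontrivial ladder. So this $Z_\kappa$ has degree exactly $n-1$, a contradiction.

*Optimality.* Assume that $\ell=\ell(T)\ge3$, since otherwise there is nothing to prove, and take $Y_s=0$. The rung $\{j,j+1\}$ is now present at every vertex of $T$ for odd $j$, and at every midpoint for even $j$. We construct a cycle $\gamma$ of winding number $\ell-1$ whose complement in $\Gamma$ has a perfect matching.

Take a subtree $T'$ realizing $\ell$, and split it into segments at its branch vertices. At each branch vertex, label the incident segments by distinct elements of $\mathbb Z_4$, always using 0 and 2. Working outward from a root, arrange that the labels at the two ends of a segment differ by 2.

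The cycle leaves a branch vertex along the segment labelled $j$ on sheet $j+1$, and returns on sheet $j$. If an odd label $j$ is unused, it takes the rung $j+1\to j$ instead. On the segments it runs straight, except as follows.

- *A segment with label $j$ ending at a leaf $m$.* Let $e$ be the last midpoint. The cycle takes three rungs from sheet $j+1$ up to sheet $j+4=j$, moving between $e$ and $m$ as needed. For even $j$ this covers all eight vertices above $e$ and $m$. For odd $j$, the two vertices left above $m$ are matched by their rung.
- *A segment with labels $j$ and $j+2$.* The two strands take the rungs $j+1\to j+2$ and $j+3\to j$. For odd $j$ they do so at the first midpoint. For even $j$ they do so at the first interior vertex, which exists by hypothesis. In that case, the two vertices left above each adjacent midpoint are matched by their rung.

All other vertices of $S$, including those outside $T'$, can be grouped into adjacent pairs. Match the unused sheets across each pair.

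By induction from the leaves, the part of $\gamma$ beyond a label $j$ is a single path from sheet $j+1$ to sheet $j$. So $\gamma$ is one cycle. Let $T'$ have $n_3$ and $n_4$ vertices of degrees three and four, so that $\ell=2+n_3+2n_4$. The steps of $\gamma$ sum to

$$
3\ell+2(n_3+n_4-1)-n_3=4(\ell-1).
$$

Give weight 1 to $\gamma$ and to the complementary matching, and weight $\delta$ to all other edges, retaining the factors $s$. Each sheet is a tree, so positive row and column scalings restore unit weights on the sheets. The resulting rungs are admissible data. As $\delta\to0$, the matching sum before scaling tends to $s^a(1+s^{\ell-1})$ for some $a$. Hence some roots approach $e^{\pm\mathrm i\pi/(\ell-1)}$. ∎

## IV. Unconditional stability

### A. Destabilizing configurations

In this subsection $R=Y_s=0$, and destabilizability refers to such data on the pair $(G,H)$. It is symmetric in $G$ and $H$, because $\Psi L\Upsilon^{-1}Y$ and $\Upsilon^{-1}Y\Psi L$ have the same spectrum. By continuity, we may allow zero edge weights and zero diagonal entries in $\Psi$ and $\Upsilon^{-1}$.

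**Lemma 4.** *If $n=4$ and $J$ contains a 4-cycle, then $(G,H)$ is destabilizable.*

*Proof.* Color each edge of the cycle by a graph that contains it. Both colors can be used, since the two diagonals alone do not connect four nodes.

Suppose that the colors alternate, with $12,34\in G$ and $23,41\in H$. Give these edges weight one and all others weight zero. Take $\Upsilon^{-1}=\operatorname{diag}(1,0,1,0)$ and $\Psi=\operatorname{diag}(0,1,0,1)$. Then $X$ interchanges the basis vectors $e_2$ and $e_4$, so it has the eigenvalue $-1$.

Otherwise the cycle consists of a $G$-path and an $H$-path between two nodes $a,b$. Extend these paths to spanning trees with incidence matrices $B_G,B_H$. Let $B_{G,a}$ retain, in each column of $B_G$, only the entry at the end farther from $a$. Define $B_{G,b},B_{H,a},B_{H,b}$ likewise.

Each of these matrices is a limit of positive row and column scalings of the original one: scale row $k$ by $t^{\operatorname{dist}(a,k)}$, normalize the columns, and let $t\to\infty$. Therefore

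$$
X_\infty=\big(B_{H,a}B_{H,b}^T\big)\big(B_{G,b}B_{G,a}^T\big)
$$

is a limit of matrices diagonally similar to admissible matrices $X$.

The right factor kills $e_a$. It moves every other node of the $G$-path one step toward $a$ with a change of sign, and fixes the nodes off that path. The left factor acts likewise along the $H$-path, toward $b$. So $X_\infty$ permutes the three basis vectors other than $e_a$ cyclically, with four sign changes in total. It has the eigenvalues $e^{\pm2\pi\mathrm i/3}$. ∎

Let $ka\in G$ and $kb\in H$. *Eliminating $k$ along $(a,b)$* means contracting $k$ into $a$ in $G$ and into $b$ in $H$. This gives connected graphs $G',H'$ on $\mathcal N\setminus\{k\}$.

**Lemma 5.** *If $(G',H')$ is destabilizable, then so is $(G,H)$.*

*Proof.* Let $I_k^{max}\to0$ and $\beta_k^{-1}\to0$. The determinant on the left of (3) tends to $Y_{kk}L_{kk}$ times the same determinant for the two Kron reductions at $k$. A reduced edge weight has the form

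$$
g_{ij}+\frac{g_{ik}g_{jk}}{\sum_l g_{lk}}.
$$

As the weights of $ka$ in $G$ and $kb$ in $H$ tend to infinity, the reductions tend to Laplacians of $G'$ and $H'$. All positive weights on $G'$ and $H'$ arise in this way. By Hurwitz's theorem, a root with positive real part persists through both limits. ∎

### B. Classification

A graph has a $C_4$ minor when it has a cycle of length at least four. It has a $K_{1,4}$ minor when some connected vertex set has four neighbors outside it. Call a graph *bad* if it has either minor.

**Theorem 2.** *The following are equivalent.*

1. *$(G,H,\mathcal N_d)$ is unconditionally stable.*
2. *$(G,H,\mathcal N_d)$ is not destabilizable.*
3. *$\mathcal G$ has neither a $C_4$ nor a $K_{1,4}$ minor.*
4. *$\mathcal G$ is a tree with at most three leaves, or a triangle with at most one path attached at each corner.*

*Proof.* The graphs in 4 are clearly not bad. Conversely, suppose that $\mathcal G$ is not bad. If it is a tree with more than two vertices, its non-leaves form a connected set, so it has at most three leaves. If it contains a triangle, deleting the three edges of the triangle separates its corners. The component at each corner must be a path ending there, since any branching would give a $K_{1,4}$ minor. Thus 3 and 4 are equivalent.

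Under 4, the tree $T$ has at most three leaves, and Theorem 1 gives 1. Clearly 1 implies 2. It remains to destabilize a triple whose augmented graph is bad.

*Step 1: $J$ is bad.* Take $R=Y_s=0$ and use induction on $n$. Lemma 4 settles $n=4$. For $n\ge5$, by Lemma 5, it suffices to find an elimination for which $J'=G'\cup H'$ is bad. Since $J'\supseteq J-k$, we may assume that no $J-k$ is bad.

If $J$ has a cycle of length at least four, every such cycle is then Hamiltonian, and hence chordless. So $J=C_n$. Each of $G,H$ misses at most one edge, and contracting a common edge gives $J'=C_{n-1}$.

Otherwise $\mathcal N$ consists of a connected set $Q$ and four neighbors of $Q$, say $1,2,3,4$.

Suppose that $Q$ contains an edge $ka$. If the edge is common, contracting it preserves the $K_{1,4}$ minor. If not, assume by symmetry that $ka\in G\setminus H$. As there are no long cycles, $H$ contains a path $k,b,a$. Eliminate $k$ along $(a,b)$. There are two possibilities.

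- Every neighbor of $k$ other than $b$ is a $G$-neighbor. Then $J'$ contains the contraction $J/ka$, which is bad.
- There is an edge $kj\in H\setminus G$ with $j\ne b$. Then $G$ contains a path $k,j',j$. We have $j'\notin\{a,b\}$, since otherwise $J$ would have a 4-cycle. So $a,j',j,b$ is a 4-cycle of $J'$.

Suppose finally that $Q=\{k\}$. The graph $J-k$ has no path with two edges, so we may assume that its edges are among $12$ and $34$. If $12\notin J$, both $k1$ and $k2$ are common edges. If $12\in J$, each of $G,H$ contains at least one of them. In either case, we can label the nodes so that $k2\in G$ and $k1\in H$. Similarly, we can arrange that $k3\in G$ and $k4\in H$. Eliminating $k$ along $(2,4)$ gives the 4-cycle $1,2,3,4$ in $J'$.

*Step 2: $J$ is not bad, but $\mathcal G$ is.* Now $J$ is on the list in 4. Pendant edges at non-cut vertices keep it on the list. If $J$ is a path, so does one further pendant edge. Hence $\mathcal N_d$ contains a cut vertex of $J$, and at least two if $J$ is a path.

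Let $k\in\mathcal N_d$ be a cut vertex and $ka$ a bridge. Take $Y_s=0$ and only $R_k$ nonzero, and let the conductance of $ka$ tend to infinity. By the Kron formula above, $Y_R$ tends to a Laplacian of the graph $G^*$ obtained by moving all other lines at $k$ to $a$. Its conductances are arbitrary, that of $ka$ being $1/R_k$. By Step 1 and continuity, it suffices to make $J^*=G^*\cup H$ bad.

- Suppose that $k$ has three neighbors $a,j,j'$. If $kj$ and $kj'$ are bridges, then $k,j,a,j'$ is a 4-cycle of $J^*$. Otherwise $k,j,j'$ is a triangle, and we can label it so that $kj\in G$ and $kj'\in H$. Then $k,a,j,j'$ is a 4-cycle.
- Suppose that $k$ has two neighbors $a,j$. Then $J^*=J+aj$, which is on the list only if $J$ is a path.
- Suppose that $J$ is the path $1,\dots,n$, with cut vertices $k<k'$ in $\mathcal N_d$. Perform the operation at both, using $a=k-1$ and $a'=k'+1$. Then $J^*$ contains a 4-cycle if $k'=k+1$, and two triangles otherwise.

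In each case we obtain a bad $J^*$. ∎

**Corollary 1.**

1. *If arbitrary droop is allowed at every node, the microgrid is unconditionally stable if and only if $n\le3$.*
2. *Suppose that $G\cup H$ is on the list of Theorem 2, $D=\tau E$, and $\Phi=\bar r\Psi$ with $\bar r\ge\tau$. Then, for all $Y,L,\Upsilon,\Psi$, system (1) is semistable whenever all droop resistances are sufficiently small. No low-gain assumption is needed.*

*Proof.* If $\mathcal N_d=\mathcal N$, then $\mathcal G$ has $n$ leaves, and it is on the list exactly when $n\le3$. Part 2 holds at $R=0$ by Theorem 2 and Lemma 1. It persists for small $R$, because $p(0)=0$ for every $R$. ∎

**Remark 1.** The three-node network simulated in [1] has the largest size at which part 1 applies. A longer feeder, with communication along its lines, tolerates arbitrary droop at both ends and at one interior node. It does not tolerate arbitrary droop at two interior nodes.

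**Remark 2.** The theorem concerns independently chosen gains. If $\Psi$ is a multiple of $\Upsilon^{-1}$, then $X$ is a product of two positive semidefinite matrices, and its spectrum is real and nonnegative on every topology. This is the mechanism behind the equal-rating case of [2] and the weighting in [3].

## V. Numerical examples

The first example shows that instability does not need extreme data. Let $G=H$ be the ring $1,2,3,4$, with the following edge data.

| edges | line resistance | communication weight |
|---|---|---|
| 12, 34 | $0.5\,\Omega$ | 1 |
| 23, 41 | $5\,\Omega$ | 9 |

Every node has a $5\,\Omega$ load and a $0.1\,\Omega$ droop resistance. The ratings are $40,10,40,10$ A. Take $\Psi=\epsilon\Upsilon$, $\Phi=0$ and $D=\tau E$. On the invariant subspace of vectors $(y_1,y_2,-y_1,-y_2)$,

$$
Y=\begin{bmatrix}2.4&-1.8\\-1.8&2.4\end{bmatrix},\qquad \Psi L\Upsilon^{-1}=\epsilon\begin{bmatrix}10&32\\2&10\end{bmatrix}.
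$$

The corresponding factor of (2) is exactly

$$
\tau^2s^4+2.48\,\tau s^3+(1.5052-13.2\,\epsilon\tau)s^2-8.16\,\epsilon s+90.72\,\epsilon^2 .
$$

It has a negative coefficient, so the microgrid is unstable for every $\epsilon>0$ and $\tau>0$.

The second example keeps the convention of [1], with unit communication weights along the lines. On the five-node ring with $R=Y_s=0$, the matrix $X$ is similar to $L\Upsilon^{-1}Y\Psi$. As in Lemma 4, $\Upsilon^{-1}Y\Psi$ can approach the map $e_j\mapsto-e_{j+1}$ for $j\le4$, $e_5\mapsto0$. Then

$$
\det(sE+X)\to s\,(s^4+4s^3+6s^2+5).
$$

The quartic has no imaginary root and lacks a linear term, so it has a root with positive real part. This ring is therefore destabilizable with unit weights.

## VI. Conclusion

Stability of distributed cooperative droop control at low gain for all data is decided by two excluded minors of a single graph. The electrical and communication networks enter only through their union, and droop at a node counts as one more pendant edge. When the union has no cycle longer than three, the branching confines the slow modes independently of the number of nodes.

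The stable cases remain stable under any restriction of the data. The converse uses the freedom of all the data. Thus the exact lists for unit communication weights, and for droop tied to the ratings, are not determined here.

## Appendix

Let a bipartite graph have edge weights $w_es^{d_e}$, with $w_e>0$ and $d_e\in\{0,1\}$. For a vertex set $W$, let $Z_W(s)$ be the weighted sum over the perfect matchings of the induced subgraph, with $Z_\emptyset=1$.

Fix $\nu\ge1$ and put $\Sigma=\{s\ne0:|\arg s|<\pi/\nu\}$. Call $W$ *good* if it has a perfect matching and any two of its perfect matchings that differ by one cycle have degrees differing by at most $\nu$. For a polynomial with nonnegative coefficients and no zeros in $\Sigma$, let $\operatorname{Arg}$ denote its continuous argument that vanishes on the positive axis.

**Lemma 6.** *If $W$ is good, then $Z_W$ has no zeros in $\Sigma$. If $W,W'$ are good and $s\in\Sigma$, they have perfect matchings $M,M'$ such that $M\triangle M'$ contains no cycle and*

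$$
\operatorname{Arg}Z_W(s)-\operatorname{Arg}Z_{W'}(s)\le\big(d(M)-d(M')\big)\arg s. \tag{7}
$$

*Proof.* For good $W$ and $a\in W$,

$$
Z_W=\sum_b w_{ab}s^{d_{ab}}Z_{W-a-b}, \tag{8}
$$

where the sum runs over the edges $ab$ that lie in a perfect matching. Every set $W-a-b$ in this sum is good.

Let $P_m$ be the following statement. For each good $W$ with $|W|\le m$, the polynomial $Z_W$ has no zeros in $\Sigma$, and for each $a\in W$, its argument lies between the least and greatest arguments of the terms in (8). The statement $P_0$ is trivial.

First, $P_m$ implies (7) for sets of size at most $m$, by induction on $|W|+|W'|$. If $W=W'$, take $M=M'$. If some $a$ lies in $W\setminus W'$, choose the term of (8) with greatest argument. Apply the induction hypothesis to $W-a-b$ and $W'$, and add $ab$ to the first matching. No cycle is created, since $a$ has degree one in the symmetric difference. If instead $a\in W'\setminus W$, expand $Z_{W'}$ and choose the term of least argument.

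Next let $|W|=m+2$, and apply (7) to $W-a-b$ and $W-a-b'$, where $b\neq b'$. The acyclic symmetric difference is a single path from $b$ to $b'$. Adding $ab$ and $ab'$ gives two perfect matchings of $W$ that differ by one cycle. So the arguments of any two terms in (8) differ by at most $\nu|\arg s|<\pi$.

The sum is therefore nonzero, and it has a unique argument between the least and greatest arguments of its terms. This argument is continuous on $\Sigma$ and vanishes on the positive axis, so it equals $\operatorname{Arg}Z_W$. This proves $P_{m+2}$. ∎
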